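# Residual Shift Tests Reduce Nonlinear DAG Learning to Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an additive noise model is a regression problem once a causal ordering is known. Without the ordering, existing guarantees require a search over permutations, a relation among the error variances, or estimates of quantities more complicated than the structural equations. We introduce CREST, a polynomial-time reduction from learning a nonlinear directed acyclic graph (DAG) to regression. The error distributions may be unknown, unequal, and non-Gaussian, provided their log densities have bounded curvature and their tails are lighter than exponential. The regression method needs to succeed only on correctly specified problems. CREST checks its output on held-out data through an inequality that mixing over other variables cannot break. At a fixed nonlinearity margin, the reduction adds $O(d\log p)$ samples for a $p$-node DAG of unknown maximum indegree $d$. As a consequence, causal additive models are learnable in polynomial time from a number of samples logarithmic in $p$. For Gaussian tails and margin $\nu$, the overhead is $\exp\{\widetilde O(\nu^{-2})\}$. Statistical query lower bounds show that this exponent is optimal up to logarithms, and that no comparable reduction exists for exponential tails.

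## 1 Introduction

Additive noise models are a standard setting in which causal directions can be identified from observational data (Hoyer et al., 2008; Peters et al., 2014). Each variable is a function of its parents plus an independent error. If the nondescendants of a node are known, finding its parents is a supervised learning problem. Efficient high-dimensional methods for that problem exist for many function classes.

We study the cost of not knowing the nondescendants. Gao et al. (2020) gave a polynomial-time algorithm for nonparametric DAGs with equal residual variances, with a sample bound exponential in the number of nodes. They left open whether provably efficient nonparametric learning is possible under less restrictive assumptions. We consider a strong form of this question: *does every efficient regression method for the structural equations yield an efficient DAG learner, with no relation imposed among the error variances?*

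Known approaches need more than such a method. Likelihood methods have high-dimensional guarantees for causal additive models, but the analyzed estimator optimizes over orderings (Bühlmann et al., 2014). Backward methods repeatedly remove a sink. To recognize one, they test independence from all remaining variables (Peters et al., 2014) or estimate derivatives of the joint log density (Rolland et al., 2022; Montagna et al., 2023; Zhu et al., 2023). For linear Gaussian models, Shin et al. (2026) obtain polynomial time and $d\log p$ samples under a separation of conditional variances.

**Table 1.** Guarantees for additive noise models. Model-dependent constants are suppressed.

| Reference | Structural equations | Variance relation | Samples | Computation |
|---|---|---|---|---|
| Peters et al. (2014) | nonparametric | no | population result | independence oracle |
| Bühlmann et al. (2014) | additive | no | allows $p\gg n$ | search over orderings |
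| Gao et al. (2020) | nonparametric | yes | exponential in $p$ | polynomial |
| Rolland et al. (2022), Zhu et al. (2023) | nonlinear | no | cost of estimating the joint score | joint score estimation |
| Shin et al. (2026) | linear | yes | $d\log p$ | polynomial |
| CREST | nonlinear | no | regression cost $+\,d\log p$ | polynomially many regressions |

Our approach avoids recognizing sinks. It is enough to accumulate ancestor relations that are never false, and to accept each true structural equation when a regression produces it. Both requirements are met by evaluating the fitted residual at shifted inputs. The resulting algorithm is CREST (Certification by Residual Shift Tests). The paper makes three contributions.

- **A reduction to correctly specified regression.** CREST recovers the DAG whenever its subroutines succeed on a fixed list of correctly specified problems. It needs no smoothness of the structural equations, no faithfulness, and no supplied indegree bound.
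- **Efficient learning of causal additive models.** With boosted decision stumps as the subroutine, CREST learns additive and generalized additive models in polynomial time from $O(\log p)$ samples at fixed margin and norm. The exponent of the running time does not depend on $d$.
- **Limits of any reduction.** For statistical query algorithms, the dependence on the margin is optimal up to logarithms in the exponent. With exponential tails, recovery can cost $p^{\Omega(d)}$ even when the subroutines' tasks are trivial and $O(d\log p)$ samples determine the graph.

## 2 Preliminaries

### 2.1 Notation

Let $G$ be a DAG on $[p]$ with $p\ge2$. Write $\mathrm{Pa}(j)$, $\mathrm{An}(j)$, and $\mathrm{De}(j)$ for the parents, proper ancestors, and proper descendants of $j$. Put $\mathrm{Nd}(j)=[p]\setminus(\{j\}\cup\mathrm{De}(j))$ and $d=\max\{1,\max_j|\mathrm{Pa}(j)|\}$. A set is ancestral if it contains the parents of its members. An ordering is compatible with $G$ if parents precede their children.

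The $k$th coordinate vector is $e_k$, and
$$\Delta_k^2f(x)=f(x+e_k)-2f(x)+f(x-e_k).$$
Constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$, and $\asymp$, are absolute unless stated otherwise. Running times count arithmetic operations.

### 2.2 Additive Noise Models

**Structural equations.** The variables satisfy
$$X_j=f_j(X_{\mathrm{Pa}(j)})+\varepsilon_j,\qquad j\in[p],\tag{1}$$
where the $f_j$ are measurable. The errors are independent and centered, with unknown densities $q_j=e^{-V_j}$. Thus $\varepsilon_j$ is independent of $X_{\mathrm{Nd}(j)}$. For ancestral $S$, the vector $X_S$ has density $\prod_{j\in S}q_j(x_j-f_j(x_{\mathrm{Pa}(j)}))$.

**Assumption 1 (Error Distributions).** There are $A\ge1$ and a function $u:[1,\infty)\to[0,\infty)$ such that, for every $j$:

1. $V_j$ is twice continuously differentiable and $|V_j''|\le A$.
2. For every $\Lambda\ge1$, $\operatorname{sign}(v)V_j'(v)\ge\Lambda$ whenever $|v|\ge u(\Lambda)$.

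Gaussian errors with arbitrary variances in $[1/A,\sigma^2]$ satisfy the assumption with $u(\Lambda)=\sigma^2\Lambda$. It also covers Gaussians convolved with bounded distributions, and smooth densities with $V(v)=|v|^\alpha$ for large $|v|$, where $1<\alpha\le2$. Logistic errors satisfy part 1 but not part 2.

**Regression subroutines.** For $j\notin S$, the call $\mathrm{Select}(j,S)$ returns a subset of $S$, and $\mathrm{Fit}(j,S)$ returns a measurable predictor of $X_j$ from $X_S$. The pair $(j,S)$ is *correctly specified* if
$$\mathrm{Pa}(j)\subseteq S\subseteq\mathrm{Nd}(j).$$
In that case the regression function is $f_j$ and the error is independent of the covariates. On other pairs, the subroutines may return anything within their time limit. Repeated calls with the same arguments return the same answer.

## 3 One-Sided Certificates for Ancestor Recovery

### 3.1 Regression Along Backward Search

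Regressing a node on all the others is correctly specified for a sink. For other nodes, the descendants must first be excluded. The next proposition shows that partial knowledge of the graph is enough to do this.

**Proposition 3.1 (Descendants in a Partial Graph).** *Let $K$ be a directed graph in which every edge $k\to i$ has $k\in\mathrm{An}(i)$. If $K$ contains every edge of $G$ that enters $\mathrm{De}(j)$, then the proper descendants of $j$ in $K$ are exactly $\mathrm{De}(j)$.*

Appendix A.1 contains the proof. A missing edge elsewhere in $K$ does no harm. A false ancestor relation, however, can exclude a true parent from the regression.

**Motivating example.** Suppose each structural equation is a single neuron. A neuron can be learned efficiently when it is the true regression function (Kakade et al., 2011). In a chain $1\to2\to3$, the regression of $X_2$ on $(X_1,X_3)$ is generally not a neuron, so that guarantee says nothing about it. A method that removes sinks must nevertheless establish that nodes 1 and 2 are not sinks. Proposition 3.1 lets us leave both undecided. Accepting $2\to3$ makes the next regression for node 2 correctly specified.

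### 3.2 Residual Shifts

Fix $j\notin T$, a predictor $g$ on $\mathbb R^T$, and $k\in T$. Let $r(x)$ be either of the signed residuals $\pm\{x_j-g(x_T)\}$. Define
$$F(a)=\mathbb P\{r(X)\ge a\},\qquad H(a,b)=\mathbb P\{r(X-e_k)\ge a,\ r(X+e_k)\ge b\}.$$
The shifts change only the input of $g$, so both quantities can be estimated from observational data.

**Lemma 3.2 (Shift Inequality).** *Suppose Assumption 1.1 holds. If $k$ has no proper descendant in $T\cup\{j\}$, then for every $g$, both signs, and all $a,b$,*
$$H(a,b)^2\le e^AF(a)F(b).\tag{2}$$
*Consequently, if every $k\in T$ violates (2) for some sign and thresholds, then $T\subseteq\mathrm{An}(j)$.*

The proof in Appendix A.2 is a finite-difference form of the classical fact that mixtures preserve lower bounds on the curvature of a log density (see Eldan and Lee, 2018, for the Gaussian case). It makes no assumption on $g$.

True parents do violate (2). Take $g=f_j$ and a standard Gaussian error. Suppose that on some event the two shifts change the residual by $\alpha$ and $\beta$, with $\alpha+\beta=-\Delta_k^2f_j>0$. At the thresholds $a=v+\alpha$ and $b=v+\beta$, the left side of (2) is at least of order $e^{-v^2}$, while the right side is of order $e^{-v^2-v(\alpha+\beta)}$, up to polynomial factors. The inequality therefore fails for large $v$.

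## 4 CREST Algorithm and Guarantees

CREST maintains a graph $K$ of certified ancestor relations. In each round, it regresses every node on the nodes not yet known to descend from it and tests the result.

**Initialization.** Divide $2n$ independent observations into a training half and a held-out half. Fit uses only the training half and its own random seeds. Select may use both halves. Start with $K$ empty.

**Certification.** For a proposal $T$, let $g=\mathrm{Fit}(j,T)$. Let $\widehat F$ and $\widehat H$ be the held-out frequencies corresponding to $F$ and $H$, and put
$$\eta_T=\sqrt{\frac{32}{n}\Bigl\{\log\frac{8(n+1)^2}{\delta}+(|T|+3)\log(2p)\Bigr\}}.$$
Call $k\in T$ *certified* if, for some sign and thresholds $a,b$,
$$\bigl(\widehat H(a,b)-\eta_T\bigr)_+^2>e^A\bigl(\widehat F(a)+\eta_T\bigr)\bigl(\widehat F(b)+\eta_T\bigr).\tag{3}$$

> **Algorithm 1. CREST**
>
> **Input** Data, curvature bound $A$, level $\delta\in(0,1)$, and subroutines Select and Fit.
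>
> 1. Set $K$ to the empty graph.
> 2. For each of $p$ rounds and each $j\in[p]$:
>    - Let $S_j$ contain all nodes except $j$ and its descendants in $K$.
>    - Set $T_j=\mathrm{Select}(j,S_j)$ and compute $\mathrm{Fit}(j,T_j)$.
>    - If every $k\in T_j$ is certified, add the edges $\{k\to j:k\in T_j\}$ to $K$.
> 3. Return the graph $\widehat G$ whose parent sets are the final sets $T_j$.

### 4.1 Theoretical Guarantees

For a set $S\ni k$, let $\mu_S$ be the density of $X_S$. Define the overlap density
$$\mu_{S,k}(x)=\min\{\mu_S(x-e_k),\,\mu_S(x),\,\mu_S(x+e_k)\}.$$

**Assumption 2 (Nonlinearity Margin).** There are $\nu,\kappa\in(0,1]$ and $B\ge1$ such that, for every edge $k\to j$, the set
$$\mathcal N_{kj}=\{x:\ |\Delta_k^2f_j(x)|\ge\nu,\ \ |f_j(x\pm e_k)-f_j(x)|\le B\}$$
satisfies $\int_{\mathcal N_{kj}}\mu_{S,k}\ge\kappa$. The *parent form* takes $S=\mathrm{Pa}(j)$, and the *strong form* takes $S=\mathrm{Nd}(j)$.

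The assumption asks that each edge be nonlinear somewhere the data can reach. The strong form implies the parent form, because the integral of a minimum is at most the minimum of the integrals. It additionally prevents other nondescendants from substituting for a parent.

The unit step is a choice of scale. A continuous function that is not affine in $x_k$ has a nonzero second difference somewhere, for every sufficiently small dyadic step. All densities here are positive. Hence every fixed model whose structural equations are continuous and not affine in any parent satisfies both forms after rescaling.

Define
$$\kappa_0=\frac{\kappa\nu}{36B},\qquad \Lambda=\frac8\nu\Bigl\{4AB^2+\log\frac{12}{\nu\kappa_0}\Bigr\},\qquad U=u(\Lambda)+3B,\qquad \gamma=\frac{\kappa_0^2}{144}e^{-7AU^2}.\tag{4}$$
The constant $\gamma$ depends only on the parameters in the two assumptions. For Gaussian errors with $A$, $B$, and $\sigma^2$ fixed,
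$$\log(1/\gamma)=O\bigl(\nu^{-2}\log^2\{2/(\kappa\nu)\}\bigr).\tag{5}$$
Call a predictor $g$ *accurate for $j$* if $\mathbb P\{|g(X)-f_j(X)|>\nu/16\}\le\gamma$ for a fresh observation $X$. Mean squared error at most $\gamma\nu^2/256$ suffices.

**Theorem 4.1 (Ancestor Certification).** *Suppose Assumption 1.1 holds. For every $n$ and any subroutines, with probability at least $1-\delta$, every edge $k\to j$ added to $K$ has $k\in\mathrm{An}(j)$.*

**Theorem 4.2 (Exact DAG Recovery).** *Suppose Assumption 1 and the parent form of Assumption 2 hold. If*
$$n\gtrsim\gamma^{-2}\Bigl\{d\log p+\log\frac1{\gamma\delta}\Bigr\},\tag{6}$$
*then*
$$\mathbb P\{\widehat G\ne G\}\le\delta+\sum_j\mathbb P\{\mathrm{Select}(j,\mathrm{Nd}(j))\ne\mathrm{Pa}(j)\}+\sum_j\mathbb P\{\mathrm{Fit}(j,\mathrm{Pa}(j))\text{ is not accurate}\}.$$

Appendices B.1 and B.2 contain the proofs. The algorithm chooses its calls adaptively and reuses the same data, yet the bound involves only $2p$ fixed calls.

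There is also a converse. The set $\mathrm{Nd}(j)\cup\{j\}$ is ancestral. For a model class closed under ancestral restriction, any DAG learner therefore solves the selection problem in Theorem 4.2.

A method that only predicts is sufficient under the strong margin. Given Fit, put $g_S=\mathrm{Fit}(j,S)$ and define
$$\mathrm{Select}(j,S)=\bigl\{k\in S:\ \widehat{\mathbb P}\{|g_S-g_{S\setminus\{k\}}|>\nu/8\}>\kappa/6\bigr\},\tag{7}$$
where $\widehat{\mathbb P}$ denotes held-out frequency.

**Theorem 4.3 (Recovery from Prediction Alone).** *Suppose Assumption 1, the strong form of Assumption 2, and (6) hold. Suppose that on each correctly specified pair, Fit is accurate with probability at least $1-\delta/(2p^2)$. Then CREST with (7) recovers $G$ with probability at least $1-3\delta$.*

Rule (7) is a leave-one-covariate-out comparison (Lei et al., 2018). Its analysis in Appendix B.3 uses the one-sided hold-out argument of Shin et al. (2026): a fit that lacks a parent need not be accurate, because no such fit can pass the comparison.

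**Corollary 4.4 (Causal Additive Models).** *Suppose Assumption 1 and the strong form of Assumption 2 hold, and*
$$f_j(x)=\lambda\Bigl(b_j+\sum_{k\in\mathrm{Pa}(j)}f_{jk}(x_k)\Bigr),\qquad |b_j|+\sum_k\bigl\{\|f_{jk}\|_\infty+\mathrm{TV}(f_{jk})\bigr\}\le W.$$
*Here $\lambda$ is a known nondecreasing 1-Lipschitz link, $\mathrm{TV}$ is total variation, and $W\ge1$. Given $A,\nu,\kappa,W$, and $\delta$, CREST recovers $G$ with probability at least $1-3\delta$ in time $O(n^2p^4)$ whenever*
$$n\gtrsim(W/\gamma)^4\log\frac{pW}{\gamma\delta}.\tag{8}$$

*In particular, $n=O_L(\log(p/\delta))$ suffices for the identity link under the following conditions alone, where $L\ge1$:*

- *The errors are Gaussian with variances in $[1/L,L]$.*
- *$W\le L$, and every node has at most $L$ children.*
- *Each $f_{jk}$ is $L$-Lipschitz and has $|\Delta^2f_{jk}|\ge1/L$ somewhere in $[-L,L]$.*

Appendix B.4 contains the proof.

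**Proposition 4.5 (Computational Complexity).** *CREST makes at most $p^2$ calls to each subroutine. It uses $O(np^3)$ predictor evaluations and $O(n^2p^3)$ further operations. With (7), it makes $O(p^3)$ calls to Fit in total.*

Appendix B.5 contains the proof.

### 4.2 Comparison with Existing Methods

Bühlmann et al. (2014) prove high-dimensional consistency for a likelihood maximizer over orderings and implement it by a greedy heuristic. Corollary 4.4 gives logarithmic sample complexity for an algorithm that provably runs in polynomial time. The regularity conditions of the two results are not nested.

Gao et al. (2020) allow more general conditional distributions than (1). Their identifiability condition, however, relates the residual variances of different nodes. CREST imposes no such relation, and its dependence on $p$ is inherited from regression on the true structural equations.

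Score-based methods also use the curvature of a log density (Rolland et al., 2022). They estimate it for the joint law of all remaining variables. Inequality (2) instead bounds it for any marginal law and can be tested by counting residuals.

Two other ingredients have precedents. Maeda and Shimizu (2021) accumulate causal relations by testing small sets of variables, which they enumerate. Gnecco et al. (2021) orient linear heavy-tailed models through extreme observations.

## 5 Limits of the Reduction

Theorem 4.2 excludes exponential tails, and (5) grows quickly as $\nu$ decreases. We show that both features are unavoidable in the statistical query model (Kearns, 1998; Feldman et al., 2017). In this model, an algorithm adaptively submits functions $\psi:\mathbb R^p\to[0,1]$ and receives $\mathbb E\psi(X)$ up to an adversarial error of at most $\tau$.

**Theorem 5.1 (Statistical Query Lower Bound).** *There are absolute constants $c>0$ and $B\ge1$ with the following property. For all integers $\ell,m\ge2$ and all $0<\nu\le c$, there are two families $\{P_s:s\in[m]^\ell\}$ of models (1), with $p\le2m\ell^2$ and $d=2\ell+1$, such that:*

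1. *Every model satisfies Assumption 1.1 with $A=2$, and the parent form of Assumption 2 with parameters $(\nu,c/\ell,B)$. The first family satisfies Assumption 1.2 with $u(\Lambda)=\Lambda+1$. In the second, some errors have exponential tails.*
2. *Subroutines that use no data and do not depend on $s$ achieve $\mathrm{Select}(j,\mathrm{Nd}(j))=\mathrm{Pa}(j)$ and $\mathrm{Fit}(j,\mathrm{Pa}(j))=f_j$ for all $j$. Select runs in time $O(p)$.*
3. *Exhaustive search recovers the graph from $O(d\log p)$ samples with probability at least $0.9$.*
4. *Any statistical query algorithm that finds a compatible ordering with probability at least $1/2$ for every $s$ needs at least $\tau^4(cm)^\ell$ queries. This holds for every $\tau\in(0,1]$ in the second family, and for $8\ell e^{-c/\nu^2}\le\tau\le1$ in the first.*

Appendix C contains the proof. The construction hides a few parents among many children and reverses the corresponding edges by deconvolution.

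For comparison, the proof of Theorem 4.2 uses only $O(B/\nu)$ threshold pairs, all determined by the parameters in (4). Restricting (3) to those pairs and setting $\eta_T=\gamma$ makes CREST a statistical query algorithm with $O(p^3B/\nu)$ queries of tolerance $\gamma$.

On the first family with fixed $\ell$, tolerance $\exp\{-O(\nu^{-2}\log^2(1/\nu))\}$ is therefore sufficient. Conversely, an algorithm with $o(p^\ell)$ queries and a tolerance independent of $p$ needs $\tau<8\ell e^{-c/\nu^2}$. On the second family, no such tolerance exists.

## 6 Conclusion

For nonlinear additive noise models with light-tailed errors and a fixed margin, DAG learning reduces in polynomial time to correctly specified regression. The reduction adds $O(d\log p)$ samples and needs no relation among the error variances. Within the statistical query model, the tail condition cannot be extended to exponential tails, and the dependence on the margin is optimal up to logarithms in the exponent.

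The result concerns complexity: the constants in (4) are far too large for practical use, and CREST needs a supplied curvature bound. The lower bound applies to the parent form of the margin. It remains open whether the strong form, or a particular class of structural equations, permits polynomial dependence on $1/\nu$.

## A Proofs for Descendant Sets and Residual Shifts

### A.1 Proof of Proposition 3.1

Ancestry is transitive, so every descendant of $j$ in $K$ belongs to $\mathrm{De}(j)$. Conversely, every edge on a directed path from $j$ in $G$ enters $\mathrm{De}(j)$. The whole path therefore lies in $K$. ∎

### A.2 Proof of Lemma 3.2

Since $V_k''\le A$, we have $q_k(v)^2\le e^Aq_k(v-1)q_k(v+1)$ for all $v$. Let $J=(T\cup\{j\})\setminus\{k\}$ and $M=f_k(X_{\mathrm{Pa}(k)})$. By hypothesis $J\subseteq\mathrm{Nd}(k)$, so $\varepsilon_k$ is independent of $(X_J,M)$.

Let $E$ be a measurable set depending only on the coordinates in $J\cup\{k\}$. The preceding inequality and Cauchy–Schwarz give
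$$
\begin{aligned}
\mathbb P\{X\in E\}&=\mathbb E\int\mathbf 1_E(X_J,v)\,q_k(v-M)\,dv\\
&\le e^{A/2}\,\mathbb E\int\mathbf 1_E(X_J,v)\sqrt{q_k(v-1-M)\,q_k(v+1-M)}\,dv\\
&\le e^{A/2}\sqrt{\mathbb P\{X+e_k\in E\}\,\mathbb P\{X-e_k\in E\}}.
\end{aligned}
$$
Take $E=\{x:r(x-e_k)\ge a,\ r(x+e_k)\ge b\}$. Then $X+e_k\in E$ implies $r(X)\ge a$, and $X-e_k\in E$ implies $r(X)\ge b$. This proves (2).

If every member of $T$ violates (2), each has a proper descendant in $T\cup\{j\}$. Start from any $k\in T$ and move to such a descendant repeatedly. Acyclicity forces this process to stop, and it can stop only at $j$. Hence $k\in\mathrm{An}(j)$. ∎

## B Recovery and Computational Guarantees

### B.1 Proof of Theorem 4.1

Condition on the training half and the seeds, so that all predictors $\mathrm{Fit}(j,T)$ are fixed. Let $\mathcal E$ be the event that
$$\sup_a|\widehat F(a)-F(a)|\le\eta_T,\qquad\sup_{a,b}|\widehat H(a,b)-H(a,b)|\le\eta_T$$
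for every $j$, every nonempty $T\not\ni j$, every $k\in T$, and both signs.

For a class of sets with shatter coefficient $s(n)$, the probability of a uniform deviation above $\eta$ is at most $8s(n)e^{-n\eta^2/32}$ (Devroye et al., 1996, Theorem 12.5). Half-lines and upper quadrants have $s(n)\le(n+1)^2$. Each bound with $|T|=i$ therefore fails with probability at most $\delta(2p)^{-(i+3)}$. There are at most $4p^{i+2}$ such bounds. Summing over $i\ge1$ gives $\mathbb P(\mathcal E^c)\le\delta$.

On $\mathcal E$, inequality (3) implies that (2) fails. Lemma 3.2 then gives $T\subseteq\mathrm{An}(j)$ for every accepted proposal. The event covers all sets $T$, so it does not matter how the proposals were chosen. ∎

### B.2 Proof of Theorem 4.2

#### B.2.1 Tail bounds for the errors

Put $u_0=u(\Lambda)$ and $v_0=u_0+2B$. Let $q=e^{-V}$ be the density of $\varepsilon_j$ or of $-\varepsilon_j$, and let $\Psi(v)=\int_v^\infty q$. Assumption 1 holds for either choice.

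**Lemma B.1 (Tail Products).** *We have $\Psi(v_0)\ge e^{-3AU^2}$. If $|\alpha|,|\beta|\le2B$ and $\alpha+\beta=\nu/2$, then*
$$e^A\,\Psi(v_0+\alpha)\,\Psi(v_0+\beta)\le\kappa_0^2\Psi(v_0)^2/16.$$

*Proof.* Since $V'\ge1$ on $[u_0,\infty)$, we have $\Psi(v)\le q(v)$ there. The analogous bound holds in the left tail. The density has a global mode $v_*\in[-u_0,u_0]$, and it follows that
$$1\le(2u_0+2)q(v_*)\le2Uq(v_*).$$
For $v\in[v_0,v_0+1]$, we have $|v-v_*|\le2U$. Taylor's theorem at $v_*$ gives
$$q(v)\ge e^{-2AU^2}/(2U)\ge e^{-3AU^2}.$$
Integrating over this interval proves the first claim.

Let $\Lambda'=V'(v_0)\ge\Lambda\ge1$. Integrating over $[v_0,v_0+1/\Lambda']$ gives
$$\Psi(v_0)\ge q(v_0)e^{-1-A/2}/\Lambda'.$$
Both $v_0+\alpha$ and $v_0+\beta$ are at least $u_0$. Taylor's theorem at $v_0$ therefore gives
$$\Psi(v_0+\alpha)\Psi(v_0+\beta)\le q(v_0+\alpha)q(v_0+\beta)\le q(v_0)^2e^{-\Lambda'\nu/2+4AB^2}.$$
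Use $x^2e^{-x\nu/4}\le9/\nu^2$ for $x\ge0$, and $2+2A\le4AB^2$. Then
$$\frac{e^A\Psi(v_0+\alpha)\Psi(v_0+\beta)}{\Psi(v_0)^2}\le\frac9{\nu^2}e^{8AB^2-\Lambda\nu/4}=\frac{\kappa_0^2}{16},$$
where the equality follows from (4). ∎

#### B.2.2 Certification of true parents

**Lemma B.2 (True Parents Pass).** *Let $T=\mathrm{Pa}(j)$. Suppose $g=\mathrm{Fit}(j,T)$ is accurate and $\eta_T\le\gamma$. On $\mathcal E$, every $k\in T$ is certified.*

*Proof.* Write $f=f_j$ and
$$\alpha(x)=f(x)-f(x-e_k),\qquad\beta(x)=f(x)-f(x+e_k).$$
On $\mathcal N_{kj}$ we have $|\alpha+\beta|\ge\nu$. One of the two signs of $\alpha+\beta$ accounts for $\mu_{T,k}$-mass at least $\kappa/2$. We may assume it is positive and take $r=x_j-g$. Otherwise, negate $f$, $g$, $\varepsilon_j$, and the residual.

Cover $[-B,B]$ by at most $9B/\nu$ intervals of length $\nu/4$. For some left endpoint $\alpha_0\in[-B,B]$, the inequalities
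$$\alpha(x)\ge\alpha_0,\qquad\beta(x)\ge3\nu/4-\alpha_0$$
hold on a set of $\mu_{T,k}$-mass at least $\kappa\nu/(18B)=2\kappa_0$.

Let $D=\{|g-f|>\nu/16\}$. Since $\mu_{T,k}(x)\le\mu_T(x\pm e_k)$, each of the sets $\{x:x\pm e_k\in D\}$ has $\mu_{T,k}$-mass at most $\gamma$. Removing both leaves a set $\mathcal N'$ with
$$\mathbb P\{X_T\in\mathcal N'\}\ge2\kappa_0-2\gamma\ge\kappa_0.$$

Choose
$$a=v_0+\alpha_0-\nu/16,\qquad b=v_0+11\nu/16-\alpha_0.$$
If $X_T\in\mathcal N'$ and $\varepsilon_j\ge v_0$, then $r(X-e_k)\ge a$ and $r(X+e_k)\ge b$. Independence gives $H(a,b)\ge\kappa_0\Psi(v_0)$. Accuracy of $g$ also gives
$$F(a)\le\Psi(v_0+\alpha_0-\nu/8)+\gamma,\qquad F(b)\le\Psi(v_0+5\nu/8-\alpha_0)+\gamma.$$
The two offsets from $v_0$ sum to $\nu/2$ and are at most $2B$ in absolute value. On $\mathcal E$, Lemma B.1 and (4) bound the right side of (3) by
$$\kappa_0^2\Psi(v_0)^2/16+9e^A\gamma\le\kappa_0^2\Psi(v_0)^2/8.$$
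The left side is at least $\{\kappa_0\Psi(v_0)-2\gamma\}^2\ge\kappa_0^2\Psi(v_0)^2/4$. Thus (3) holds. ∎

#### B.2.3 Completion of the proof

Condition (6) gives $\eta_T\le\gamma$ whenever $|T|\le d$. Work on $\mathcal E$ and on the event that the $2p$ calls in the theorem succeed. All edges of $K$ are then true ancestor relations.

Let $h(j)\le p-1$ be the length of the longest directed path starting at $j$. We show by induction on $h(j)$ that in round $h(j)+1$, and in all later rounds, $T_j=\mathrm{Pa}(j)$ and this proposal is accepted.

Every descendant of $j$ has a smaller value of $h$, so all its incoming edges are already in $K$. Proposition 3.1 gives $S_j=\mathrm{Nd}(j)$. Hence $T_j=\mathrm{Pa}(j)$, and Lemma B.2 shows that the proposal is accepted. After round $p$, all parent sets are correct. A union bound over the failure events proves the theorem. ∎

### B.3 Proof of Theorem 4.3

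For each $j$, consider the covariate sets $\mathrm{Pa}(j)$, $S=\mathrm{Nd}(j)$, and $S\setminus\{k\}$ for nonparents $k\in S$. These give at most $2p^2$ correctly specified pairs. All their fits are accurate with probability at least $1-\delta$. Condition on a training half and seeds for which this holds.

If $k$ is not a parent, then
$$\mathbb P\{|g_S-g_{S\setminus\{k\}}|>\nu/8\}\le2\gamma\le\kappa/12.$$

If $k$ is a parent, the function $g=g_{S\setminus\{k\}}$ satisfies $\Delta_k^2g=0$. For every $x\in\mathcal N_{kj}$, at least one of $x-e_k$, $x$, and $x+e_k$ therefore lies in $\{|f_j-g|\ge\nu/4\}$. Integrating against $\mu_{S,k}$ gives $3\,\mathbb P\{|f_j-g|\ge\nu/4\}\ge\kappa$. Since $g_S$ is accurate,
$$\mathbb P\{|g_S-g|>\nu/8\}\ge\kappa/3-\gamma\ge\kappa/4.$$

By Hoeffding's inequality and (6), these at most $p^2$ probabilities are all estimated to within $\kappa/24$, with probability at least $1-\delta$. Rule (7) then returns $\mathrm{Pa}(j)$ at $S=\mathrm{Nd}(j)$ for every $j$. Intersecting with $\mathcal E$ and applying Appendix B.2.3 completes the proof. ∎

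### B.4 Proof of Corollary 4.4

**The regression method.** Fix a correctly specified pair $(j,S)$. Let $\mathcal B$ consist of the constant $1$ and the stumps $\mathbf 1\{x_k\ge t\}$ for $k\in S$. Let $\mathcal H$ be the convex hull of $\pm W\mathcal B$. Write $\mathbb P_n$ for the training average, and choose $\Phi$ with $\Phi'=\lambda$. We use the matching loss (Auer et al., 1995),
$$\mathcal J(h)=\mathbb P_n\{\Phi(h)-X_jh\}.$$
Run $n$ Frank–Wolfe steps on $\mathcal J$ over $\mathcal H$ and return $g=\lambda(\widehat h)$. After sorting, each step takes $O(np)$ operations.

For a convex 1-smooth objective on a set of diameter $D$, the error after $n$ steps is at most $2D^2/(n+2)$ (Jaggi, 2013, Theorem 1). In the empirical $L^2$ norm, this gives an optimization error of at most $8W^2/n$.

**Prediction error.** Write $f_j=\lambda(h^*)$ with $h^*$ additive. Expanding each component into its increments between sorted observations shows that $h^*$ agrees on the sample with a member of $\mathcal H$. Convexity and smoothness of $\Phi$ give
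$$\Phi(h)-\Phi(h^*)-\lambda(h^*)(h-h^*)\ge\tfrac12\{\lambda(h)-\lambda(h^*)\}^2.$$
Consequently,
$$\mathbb P_n(g-f_j)^2\le16W^2/n+4W\max_{\phi\in\mathcal B}|\mathbb P_n\varepsilon_j\phi|.$$

Assumption 1 gives $\mathbb P\{|\varepsilon_j|>U+t\}\le e^{-t}$. Conditional on the covariates, $\mathcal B$ has at most $p(n+1)$ distinct restrictions to the sample. Put $\zeta=\sqrt{\log(pn/\delta)/n}$, which is at most one under (8). Bernstein's inequality bounds the maximum by $CU\zeta$, with failure probability at most $\delta/(4p^2)$.

The functions $(\lambda(h)-f_j)^2$ are bounded by $4W^2$ and are $4W$-Lipschitz in $h$. Symmetrization, contraction, and the finite-class Rademacher bound control their expected uniform deviation over $\mathcal H$. By McDiarmid's inequality, that deviation is at most $CW^2\zeta$, with the same failure probability. Thus
$$\mathbb E(g-f_j)^2\lesssim W(W+U)\zeta.$$
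Since $U^2\nu^{-4}\le\gamma^{-2}$, condition (8) makes this at most $\gamma\nu^2/256$.

Assumption 2 implies $\mathrm{TV}(f_{jk})\ge\nu$ on every edge, so $d\le W/\nu$. Hence (8) also implies (6), and Theorem 4.3 applies. There are $O(p^3)$ fits, each costing $O(n^2p)$, and a predictor evaluation costs $O(n)$. Proposition 4.5 gives the stated time.

**The Gaussian special case.** Fix an edge $k\to j$. The function $\Delta^2f_{jk}$ is $4L$-Lipschitz. Its absolute value is therefore at least $1/(2L)$ on an interval $I\subseteq[-L-1,L+1]$ of length $1/(4L^2)$.

Consider the event that $X_k\in I$ and $|\varepsilon_i|\le1$ for every child $i$ of $k$ in $\mathrm{Nd}(j)$. Given its parents, $X_k$ is Gaussian with mean in $[-L,L]$. The errors of its children are independent of $X_k$. The event thus has probability at least $c_1(L)>0$.

Shifting $x_k$ by $\pm1$ changes at most $L+1$ factors of $\mu_{\mathrm{Nd}(j)}$. On this event, their arguments are at most $2L+1$ in absolute value and move by at most $L$. The density therefore retains at least a fraction $c_2(L)\in(0,1]$ of its value. The strong form of Assumption 2 holds with $\nu=1/(2L)$, $B=L$, and $\kappa=c_1c_2$. Hence $\gamma$ depends only on $L$. ∎

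### B.5 Proof of Proposition 4.5

There are $p^2$ proposals and at most $p^3$ tests, each requiring $3n$ predictor evaluations. Suppose (3) holds at $(a,b)$. Raise $a$ and $b$ to the nearest observed values of $r(X-e_k)$ and $r(X+e_k)$, respectively. This preserves $\widehat H$ and cannot increase $\widehat F$. Only $n^2$ threshold pairs per sign need to be checked, which takes $O(n^2)$ operations using sorting and cumulative sums. Each use of (7) makes at most $p$ calls to Fit and $O(np)$ evaluations. ∎

## C Proof of Theorem 5.1

### C.1 Setup

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Let $q_C$ be the standard Gaussian density in the first family and the standard logistic density in the second. Define the probability densities
$$q_Y(v)\propto(1+|v|)e^{-|v|-v^2/2},\qquad\pi(y)\propto(1+y^2)^{-2},\qquad w=\pi*q_Y.$$
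The density $w$ has bounded derivatives of all orders. Also $w\asymp\pi$, by the inequality
$$1+y^2\le2(1+v^2)\{1+(y-v)^2\}.\tag{9}$$

Let $Y\sim w$ and $Z=\nu\varphi(Y)+\varepsilon$, where $\varepsilon\sim q_C$ is independent of $Y$. Write $q_Z$ for the density of $Z$ and $w(y\mid z)$ for the conditional density of $Y$.

For a small absolute constant $c_0\le1/2$, call $z$ *regular* if $|z|\le c_0/\nu$ in the Gaussian case. In the logistic case, every $z$ is regular. We take $\nu\le c_0$.

### C.2 Reversing one edge

**Lemma C.1 (Deconvolution).** *For regular $z$, there is a density $\pi_z$, jointly measurable in $z$ and its argument, with*
$$w(\cdot\mid z)=\pi_z*q_Y,\qquad\pi/3\le\pi_z\le3\pi.$$

*Proof.* The Fourier transform $\widehat q_Y$ is a positive multiple of the convolution of $(1+\xi^2)^{-2}$ with a Gaussian. By (9), $\widehat q_Y(\xi)\asymp(1+\xi^2)^{-2}$. The first four derivatives of $(1+\xi^2)^{-2}$ are bounded by a constant times that function. Thus $|\widehat q_Y^{(i)}|\lesssim\widehat q_Y$ and
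$$|(1/\widehat q_Y)^{(i)}(\xi)|\lesssim(1+\xi^2)^2,\qquad 0\le i\le4.$$

Let $h$ be a real smooth function supported in $[-1,1]$. Integration by parts gives $|\widehat h^{(i)}(\xi)|\lesssim\|h\|_{C^6}(1+\xi^2)^{-3}$ for $i\le4$. Hence $\widehat h/\widehat q_Y$ and its first four derivatives have $L^1$ norm $O(\|h\|_{C^6})$. Its inverse Fourier transform $\mathcal Dh$ is real and satisfies
$$(\mathcal Dh)*q_Y=h,\qquad|\mathcal Dh|\lesssim\|h\|_{C^6}\,\pi.$$

Apply this to
$$h_z(y)=w(y)\Bigl\{\frac{q_C(z-\nu\varphi(y))}{q_C(z)}-1\Bigr\},$$
which is supported in $[-1/2,1/2]$.

- In the logistic case, $|q_C^{(i)}(z-t)|\lesssim q_C(z)$ for $|t|\le1$ and $i\le6$. Thus $\|h_z\|_{C^6}\lesssim\nu\le c_0$.
- In the Gaussian case, the ratio equals $\exp(z\nu\varphi-\nu^2\varphi^2/2)$. For regular $z$, this gives $\|h_z\|_{C^6}\lesssim\nu(1+|z|)\le2c_0$.

For small $c_0$, we obtain $|\mathcal Dh_z|\le\pi/2$ in both cases. Finally,
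$$w(\cdot\mid z)\propto w+h_z=(\pi+\mathcal Dh_z)*q_Y.$$
The normalizing constant lies in $[1/2,3/2]$, which gives the bounds on $\pi_z$. The Fourier formula gives measurability. ∎

Set $\pi_z=\pi$ for irregular $z$. Let $Q(z,\cdot)$ and $Q_0$ be the quantile functions of $\pi_z$ and $\pi$, with $Q(z,0)=0$. Put $I=[1/100,1/50]$. Comparing distribution functions shows that, for every $z$,
$$
\begin{aligned}
Q(z,\theta)&\in[Q_0(1/300),\,Q_0(3/50)]&&\text{for }\theta\in I,\\
Q(z,\theta)&\in[Q_0(1/6),\,Q_0(21/25)]&&\text{for }\theta\in I+1/2.
\end{aligned}\tag{10}
$$

### C.3 The hard family

**Reference model.** Use indices $b,t\in\mathbb Z_\ell$ and $i\in[m]$. The nodes are a switch $R$, centers $Y_t$, leaves $C_{b,i}$, and tags $D_{b,i,t}$. Their number is $1+\ell+m\ell(\ell+1)\le2m\ell^2$.

Put $\rho(x)=\lfloor(\ell+1)x\rfloor\bmod\ell$, so that $\rho(x\pm1)=\rho(x)\pm1$. Under the reference law $P_0$, the variables $R\sim N(0,1)$ and $Y_t\sim w$ are independent, and
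$$C_{b,i}=\nu\varphi(Y_{b+\rho(R)})+\varepsilon_{b,i},\qquad D_{b,i,t}=\varphi(C_{b,i})+\varepsilon_{b,i,t}.$$
Leaf errors have density $q_C$. Each tag error is the sum of independent $N(0,1)$ and $\mathrm{Unif}[-1,1]$ variables. Therefore $D_{b,i,t}/2\bmod1$ is uniform given the nondescendants of that tag.

**Planted models.** For $s\in[m]^\ell$, make each leaf $Z_b=C_{b,s_b}$ a root with density $q_Z$. Its structural function is the constant equal to its mean. Replace the equation of each center by
$$Y_t=Q(Z_{t-\rho(R)},\Theta_t)+\varepsilon_t,\qquad\Theta_t=\frac12\Bigl\{R+\sum_b(Z_b+D_{b,s_b,t})\Bigr\}\bmod1,$$
where $\varepsilon_t\sim q_Y$. Keep all other equations, and call the resulting law $P_s$.

A compatible ordering lists $R$, the planted leaves, their tags, the centers, the other leaves, and the other tags. The maximum indegree is $2\ell+1$. In every compatible ordering, the planted leaves are exactly the leaves that precede $Y_0$. Such an ordering therefore determines $s$.

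### C.4 Verification of parts 1–3

**Errors.** For $q_Y$, we have $V'(v)=v+v/(1+|v|)$ and $1\le V''\le2$. Every other error in the first family is a standard Gaussian plus an independent variable $\xi\in[-1,1]$. For such an error,
$$V'(v)=v-\mathbb E(\xi\mid v),\qquad V''(v)=1-\operatorname{Var}(\xi\mid v)\in[0,1].$$
Thus Assumption 1 holds with $A=2$ and $u(\Lambda)=\Lambda+1$.

The logistic potential $V_C$ has $|V_C'|\le1$ and $0\le V_C''\le1/2$. A mixture of its translates has $V''=\mathbb E(V_C''\mid v)-\operatorname{Var}(V_C'\mid v)\in[-1,1/2]$. So Assumption 1.1 holds in the second family as well.

**Edges into tags.** We have $\Delta^2\varphi=-2$ on $[-1/4,1/4]$. Every leaf has density bounded below by an absolute constant on $[-2,2]$. The required overlap mass is therefore at least an absolute constant.

**Edges into unplanted leaves.** Given $R$ and the $Z_b$, the variables $\Theta_t$ are independent and uniform. The centers are thus independent of each other and of $R$, with a common density between $w/3$ and $3w$.

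- For $Y_t\to C_{b,i}$, the second difference is $-2\nu$ when $\rho(R)=t-b$ and $|Y_t|\le1/4$. This set has overlap mass at least $c/\ell$.
- For $R\to C_{b,i}$, it is $-2\nu$ when $R\in[0,1]$, $|Y_{b+\rho(R)}|\le1/4$, and $|Y_{b+\rho(R)\pm1}|\ge1/2$. This set has overlap mass at least $c$.

All first differences on edges into tags and leaves are at most one.

**Edges into centers.** Shifting any parent of $Y_t$ by $\pm1$ adds $1/2$ to $\Theta_t$ modulo one. By (10), on $\{\Theta_t\in I\}$ the first differences are bounded by an absolute constant. The second difference is at least $2\{Q_0(1/6)-Q_0(3/50)\}$, which exceeds $\nu$ for small $c$.

The parents split into the independent groups $R$ and $(Z_b,D_{b,s_b,t})$ for $b\in\mathbb Z_\ell$. The group containing the shifted parent has density bounded below on $[-2,2]$ or $[-2,2]^2$, so its overlap mass is at least an absolute constant. Since $\ell\ge2$, another group contains a tag. Integrating that tag first shows that restricting to $\Theta_t\in I$ multiplies the mass by $1/100$. This completes part 1.

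**Subroutines.** Define Select as follows, intersecting its answer with $S$.

- For $R$, return the empty set. For a tag, return its leaf.
- For a leaf, return $R$ and the centers if $Y_0\in S$, and the empty set otherwise.
- For $Y_t$, return $R$, the leaves in $S$, and their tags with index $t$.

These answers are correct at $S=\mathrm{Nd}(j)$. In particular, $\mathrm{Nd}(Y_t)$ has only $O(\ell^2)$ elements, and its leaves are exactly the planted ones. Each structural function is determined by the node and its parent set, so Fit can return it. This proves part 2.

**Exhaustive search.** Compute $\Theta_0$ using a candidate $s$, and consider
$$\mathbf 1\{Y_0\le0\}\bigl(\mathbf 1\{\Theta_0\in I\}-\mathbf 1\{\Theta_0\in I+1/2\}\bigr).$$
Under $P_s$, its mean is at least a positive absolute constant by (10). Under $P_{s'}$ with $s'\ne s$, the sum defining $\Theta_0$ includes a tag that is a sink. Then $\Theta_0$ is uniform and independent of $Y_0$, so the mean is zero. Hoeffding's inequality and a union bound show that $O(\ell\log m)$ samples identify $s$. This proves part 3.

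### C.5 Completion of the proof

We use the orthogonality argument of Blum et al. (1994), applied to truncated likelihood ratios.

**Likelihood ratios.** Define the kernel
$$k(y\mid z,\theta)=\begin{cases}q_Y(y-Q(z,\theta)),&z\text{ regular},\\ w(y\mid z),&\text{otherwise}.\end{cases}$$
By Lemma C.1, $\int_0^1k(y\mid z,\theta)\,d\theta=w(y\mid z)$ for every $z$. Let $P_s^*$ be the law obtained from $P_s$ by drawing the centers from this kernel.

The two laws can be coupled to agree whenever all $Z_b$ are regular. Their total variation distance $\omega$ is zero in the logistic case, and at most $2\ell e^{-c_0^2/(8\nu^2)}$ in the Gaussian case. For small $c$, the condition on $\tau$ gives $\omega\le\tau/4$.

The identity $w(y)q_C(z-\nu\varphi(y))=q_Z(z)w(y\mid z)$ gives
$$L_s:=\frac{dP_s^*}{dP_0}=\prod_t\frac{k(Y_t\mid Z_{t-\rho(R)},\Theta_t)}{w(Y_t\mid Z_{t-\rho(R)})}.$$
Under $P_0$, let $E_b$ be the conditional expectation that integrates out the $\ell$ tags of the leaf $C_{b,s_b}$. Tags are sinks and are conditionally independent given the leaves. The operators $E_b$ are therefore commuting orthogonal projections on $L^2(P_0)$.

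Each $E_b$ integrates the $\Theta_t$ as independent uniform variables, so $E_bL_s=1$. With $\Pi_s=\prod_b(\mathrm{Id}-E_b)$, it follows that
$$\Pi_sL_s=L_s-1.$$

**Truncation.** Under $P_0$, given $R$ and the $Z_b$, all the variables $Y_t$ and $\Theta_t$ are independent. For regular $z$,
$$\iint\frac{k(y\mid z,\theta)^{3/2}}{w(y\mid z)^{1/2}}\,d\theta\,dy\le\|q_Y\|_\infty^{1/2}\int w(y\mid z)^{1/2}\,dy\le C_1,$$
because $w(\cdot\mid z)\le3w\lesssim\pi$. For irregular $z$, the integral equals one. Taking $C_1\ge1$, we obtain $\mathbb E_0L_s^{3/2}\le C_1^\ell$.

Put $M=\{4(2C_1)^\ell/\tau\}^2$ and $\overline L_s=\Pi_s\min\{L_s,M\}$. Then
$$\|L_s-1-\overline L_s\|_{L^1(P_0)}\le2^\ell\,\mathbb E_0(L_s-M)_+\le(2C_1)^\ell M^{-1/2}=\tau/4,$$
and $\mathbb E_0\overline L_s^2\le\mathbb E_0\min\{L_s,M\}^2\le M$.

If $s_b\ne s_b'$, then $\overline L_{s'}$ does not depend on the tags of $C_{b,s_b}$, while $E_b\overline L_s=0$. The functions $\overline L_s$ are therefore pairwise orthogonal.

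**Counting queries.** For a query $\psi$ with values in $[0,1]$, the bounds above give
$$|\mathbb E_s\psi-\mathbb E_0\psi|\le\tau/2+|\mathbb E_0\psi\overline L_s|.$$
Bessel's inequality gives $\sum_s(\mathbb E_0\psi\overline L_s)^2\le M$. Thus $\mathbb E_0\psi$ is a valid answer for all but $4M/\tau^2\le C^\ell\tau^{-4}$ values of $s$.

Let the oracle give this answer whenever it is valid. Fix the random choices of an algorithm that makes $N$ queries. Its transcript is the same for all but $NC^\ell\tau^{-4}$ values of $s$. The ordering produced by that transcript is compatible with at most one of the graphs. Averaging over the random choices and a uniform $s$, success probability $1/2$ requires
$$1+NC^\ell\tau^{-4}\ge m^\ell/2.$$
Since $m^\ell\ge4$, this gives $N\ge\tau^4(cm)^\ell$ for a sufficiently small absolute constant $c$. ∎
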